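\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Exact ABC with Unknown Smoothness:\\ Necessary and Sufficient Conditions on the Simulation Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Bayesian Computation (ABC) becomes exact if the likelihood of the summary statistic is estimated without bias from a random number $N$ of simulations. Tran and Kohn (2015) give a sufficient condition for doing so with finite variance when the density of the summary is twice differentiable. We find the necessary and sufficient condition, over all estimators and all stopping rules. For a $d$-dimensional summary with smoothness $\beta>0$, finite variance is possible with a given tail for $N$ if and only if $\sum_k 2^{kd/(2\beta+d)}/\E\min(N,2^k)<\infty$. For regular tails we also find the exact condition for a finite $p$th moment, $p>1$, both when $\beta$ is known and when it is not. The two conditions coincide if and only if $p\le 2+d/\beta$. The resulting importance sampler needs neither a tolerance nor a smoothness parameter. With $1+\eta$ simulations per weight on average, for any $\eta>0$, its error after $M$ weights is almost surely $o(M^{-a})$ for every $a<\beta/(2\beta+d)$.

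\medskip\noindent\textbf{Keywords.} Adaptive estimation, Approximate Bayesian Computation, Debiasing, Importance sampling, Sequential lower bounds
\end{abstract}

\section{Introduction}

Suppose that a model with parameter $\theta$ and prior density $\pi_0$ is observed through a summary statistic $s_\obs\in\mathbb R^d$. Inference rests on posterior expectations
\begin{equation}\label{eq:target}
\E_\pi(\varphi)=\frac{\int\varphi(\theta)f(s_\obs|\theta)\pi_0(\theta)\dd\theta}{\int f(s_\obs|\theta)\pi_0(\theta)\dd\theta},
\end{equation}
where $f(\cdot|\theta)$ is the density of the summary. ABC applies when this density can be simulated from but not evaluated \citep{BZB}. It smooths the likelihood with a kernel of bandwidth $\eps$, which biases \eqref{eq:target}. With the best $\eps$ and a second-order kernel, the error after $n$ simulations is of order $n^{-2/(4+d)}$ \citep{Blum,BVW}.

\cite{TK} remove the bias by the random truncation method of \cite{McLeish} and \cite{RG}. They combine kernel estimates with bandwidths $\eps_k$ and sample sizes $n_k$ up to a random level $T$. Their Theorem~1 states that, for twice differentiable densities, the result is unbiased for $f(s_\obs|\theta)$ and has finite variance if
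\begin{equation}\label{eq:TK}
\sum_{k\ge1}\frac1{\P(T\ge k)}\Big(\eps_{k-1}^4+\frac1{n_{k-1}\eps_{k-1}^d}\Big)<\infty .
\end{equation}
Their Theorem~2 gives a strong law and a central limit theorem for the corresponding importance sampler. These results leave open how heavy the tail of the number of simulations has to be, and what can be done when the smoothness is unknown.

Unbiased kernel estimates go back to \cite{Rychlik}, who shows that unbiasedness alone is possible with an arbitrarily small expected sample size. \cite{Vihola} studies a general class of debiasing schemes, and \cite{ZBG} study convergence rates when variance and expected cost are not both finite. \cite{Kahale} characterizes square integrability of the Rhee--Glynn estimators built from a given approximating sequence. These papers analyse particular constructions, and do not bound what an arbitrary estimator of a density can achieve.

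Our article replaces \eqref{eq:TK} by conditions that are necessary and sufficient among all estimators, including those whose stopping rule depends on the simulations. Theorem~\ref{thm:var} settles the finite variance problem for every smoothness and every cost distribution. Its condition is strictly weaker than \eqref{eq:TK}, even for twice differentiable densities. Theorem~\ref{thm:mom} treats all moments $p>1$ and determines the exact price of not knowing the smoothness $\beta$. At a fixed sample size, adaptive estimation at a point costs a logarithmic factor \citep{Lepski,BL}. For unbiased estimation there is no price when $p\le2+d/\beta$, a range that always includes the variance, and there is one for larger $p$. Theorem~\ref{thm:is} gives the consequences for \eqref{eq:target}. All proofs are in the Appendix.

\section{Moments of a debiased estimator}

A \emph{budget} is a sequence $1=q_0\ge q_1\ge\cdots$ of positive numbers tending to zero. Throughout, $T$ is an integer-valued random variable with $\P(T\ge k)=q_k$, independent of all simulations. A budget is \emph{regular} if $2^{ak}q_k$ is eventually monotone for every $a>0$. This holds, for example, if $q_k$ is eventually proportional to $k^b2^{-\alpha k}$.

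Given estimators $\zeta_0,\zeta_1,\dots$ of a number $\lambda$, the estimator of \cite{McLeish} and \cite{RG} is
\begin{equation}\label{eq:debias}
\wh\lambda:=\zeta_0+\sum_{k=1}^T\frac{\zeta_k-\zeta_{k-1}}{q_k}.
\end{equation}
We need the following $L^p$ version of their variance bound.

\begin{proposition}\label{prop}
If $\sum_k\E|\zeta_k-\lambda|<\infty$, then $\E\wh\lambda=\lambda$, and for each $p\ge1$,
\[
\E|\wh\lambda-\lambda|^p\le C_p\sum_{k\ge0}q_{k+1}^{1-p}\,\E|\zeta_k-\lambda|^p .
\]
\end{proposition}

\section{Exact ABC within a budget}

\subsection{Unbiased likelihood estimators with finite variance}

Fix $\theta$, translate so that $s_\obs=0$, and let $X_1,X_2,\dots$ be independent draws from $f=f(\cdot|\theta)$. For $\beta>0$ and $L\ge1$, let $\F(\beta,L)$ be the set of densities $f$ on $\mathbb R^d$ such that
\begin{equation}\label{eq:class}
\int_{|x|\le h}|f(x)-\Pi(x)|\,\dd x\le Lh^{\beta+d},\qquad 0<h\le1,
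\end{equation}
for some polynomial $\Pi$ of degree less than $\beta$, with $\Pi(0)=f(0)$, whose absolute coefficients sum to at most $L$. Put
\[
\F(\beta):=\bigcup_{L\ge1}\F(\beta,L),\qquad r:=\frac{\beta}{2\beta+d}\in(0,\tfrac12).
\]
Every density that is $\beta$-H\"older near $0$ lies in $\F(\beta)$. Every density that is twice differentiable at $0$ lies in $\F(2)$.

An \emph{estimator} is a pair $(N,Z)$. Here $N\ge1$ is a stopping time for the filtration $\sigma(U,X_1,\dots,X_n)$, with $U$ an independent random seed, and $Z$ is measurable at time $N$. We call it \emph{$(\beta,p,q)$-valid} if, for each $f\in\F(\beta)$,
\[
\E_f|Z|^p<\infty,\qquad \E_fZ=f(0),\qquad \sup_k\frac{\P_f(N\ge2^k)}{q_k}<\infty .
\]
No uniformity in $f$ is required, which makes the necessity statements below stronger. The estimators that we construct all have $N=2^T$.

Let $K$ be a real Schwartz function whose Fourier transform equals one near the origin \citep[cf.][]{PR}. Thus $\int K=1$ and all other moments of $K$ vanish. Define
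\[
K_j(x):=2^{jd}K(2^jx),\qquad D_j:=K_j-K_{j-1},\qquad I(n):=\E\min(2^T,n).
\]

\begin{theorem}\label{thm:var}
Let $\beta>0$ and let $q$ be any budget. A $(\beta,2,q)$-valid estimator exists if and only if
\begin{equation}\label{eq:varcond}
\sum_{k\ge0}\frac{2^{(1-2r)k}}{I(2^k)}<\infty .
\end{equation}
In that case, with $N=2^T$ and $n_j=\lceil2^{(2\beta+d)j}\rceil$, the estimator
\begin{equation}\label{eq:wald}
Z:=K(X_1)+\sum_{j\ge1}\frac1{I(n_j)}\sum_{i=1}^{N\wedge n_j}D_j(X_i)
\end{equation}
is valid, and $\E_fZ^2\le CL^2$ on $\F(\beta,L)$ with $C$ independent of $L$.
\end{theorem}

For integer $\beta$, our proofs of necessity use only densities with $\beta$ continuous derivatives. Hence \eqref{eq:varcond} with $\beta=2$ is also the exact condition for the class considered by \cite{TK}.

\begin{remark}
Take $\beta=2$. Since $\eps^4+1/(n\eps^d)\ge n^{-2r}$, any scheme that satisfies \eqref{eq:TK} and stays within the budget $q$ forces $\sum_k2^{-2rk}/q_k<\infty$. This implies \eqref{eq:varcond}, because $I(2^k)\ge2^kq_k$.

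The converse fails. Let $k_i=\lfloor c^i\rfloor$ with $2<c<2(1-r)/(1-2r)$, and let $q_k=2^{-rk_i}$ for $k_{i-1}<k\le k_i$. Then $2^{-2rk}/q_k$ is unbounded. On the other hand, $I(2^k)$ is at least $2^{(1-r)k_{i-1}}$ and at least $2^{k-rk_i}$. Taking the geometric mean with weights $2r$ and $1-2r$ bounds the $k$th term of \eqref{eq:varcond} by $2^{-r\{2(1-r)k_{i-1}-(1-2r)k_i\}}$, so \eqref{eq:varcond} holds.
\end{remark}

\subsection{Other moments and unknown smoothness}

We now construct an estimator that uses neither $\beta$ nor $L$. Fix an upper limit $\bar p\ge2$ on the moments of interest, and put
\[
A:=\max(1,\|D_0\|_\infty),\qquad \tau:=9A(\bar pd+4),\qquad \kappa:=8\tau^2 .
\]
For $k\ge0$ let $n=2^k$, and let $\P_n$ denote the average over $X_1,\dots,X_n$. Let $J_k$ be the largest $j\ge0$ with $(k+1)^22^{jd}\le n$, or zero if there is none. With empty sums and maxima equal to zero, define
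\begin{equation}\label{eq:select}
\wh v:=1+\max_{1\le j\le J_k}\P_n|D_j|,\qquad
\wh\jmath:=\mathop{\rm argmax}_{0\le j\le J_k}\Big\{\sum_{i=1}^jn2^{-id}(\P_nD_i)^2-\kappa\wh vj\Big\},
\end{equation}
taking the smallest maximizer. Set $\zeta_k:=\P_nK_{\wh\jmath}$, and let $\wh f=\wh f(s_\obs|\theta)$ be the debiased estimator \eqref{eq:debias}. It uses $2^T$ simulations.

The penalty in \eqref{eq:select} is of the type introduced by \cite{Mallows} and carries no factor $\log n$. The rule pools evidence across resolution levels, an idea that also appears in the vertical blocking of \cite{CL}.

\begin{theorem}\label{thm:mom}
Let $\beta>0$. For every budget, $\wh f$ is unbiased on $\F(\beta)$, and $\E_f|\wh f|\le CL$ on $\F(\beta,L)$. Suppose further that the budget is regular, let $p>1$, and put $\omega_k:=2^{-rpk}q_k^{1-p}$.
\begin{enumerate}
\item[(i)] A $(\beta,p,q)$-valid estimator exists if and only if
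\begin{equation}\label{eq:known}
\sum_{k\ge1}\omega_k<\infty .
\end{equation}
\item[(ii)] The single estimator $\wh f$ is $(\beta,p,q)$-valid for every pair $(\beta,p)$ with $p\le\bar p$ and
\begin{equation}\label{eq:unknown}
\sum_{k\ge1}k^{(rp-1)_+}\,\omega_k<\infty .
\end{equation}
For each such pair, $\E_f|\wh f|^p\le CL^p$ on $\F(\beta,L)$.
\item[(iii)] Conversely, suppose that $(N,Z)$ is $(\beta,p,q)$-valid and that, for some $\beta_1>\beta$ and $p_1>p$, the supremum of $\E_f|Z|^{p_1}$ over $\F(\beta_1,L)$ is bounded by a polynomial in $L$. Then \eqref{eq:unknown} holds.
\end{enumerate}
The constants $C$ do not depend on $L$.
\end{theorem}

\begin{remark}
If $p\le 1/r=2+d/\beta$, then \eqref{eq:known} and \eqref{eq:unknown} are the same. In this range, and for $p\le\bar p$, the estimator $\wh f$ is valid whenever any estimator is. For larger $p$, note that \eqref{eq:known} at $(\beta,p)$ implies \eqref{eq:unknown} at $(\beta_1,p_1)$ for every $\beta_1>\beta$ and every $p_1$ slightly above $p$. Part (iii) therefore shows that no estimator can have the bounds of (ii), at these pairs and at $(\beta,p)$, unless \eqref{eq:unknown} holds.
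\end{remark}

\begin{remark}
Apply (i) to geometric budgets and use Markov's inequality. For $s>0$, an unbiased estimator with $\E_f|Z|^p<\infty$ and $\E_fN^s<\infty$ throughout $\F(\beta)$ then exists if and only if $s(1-1/p)<r$. In particular, finite expected cost is possible exactly when $p<(2\beta+d)/(\beta+d)$. It is never compatible with finite variance.
\end{remark}

\subsection{Importance sampling with the new estimator}

We use $\wh f$ in the importance sampler of \cite{TSPK} and \cite{TK}. Let $g_\IS$ be a density that is positive wherever $\pi_0$ is.

\begin{algorithm}\label{alg}
Independently for $i=1,\dots,M$:
\begin{itemize}
\item Draw $\theta_i\sim g_\IS$ and a copy $T_i$ of $T$, and simulate $2^{T_i}$ summaries from $f(\cdot|\theta_i)$.
\item Form $\wh w_i:=\wh f(s_\obs|\theta_i)\pi_0(\theta_i)/g_\IS(\theta_i)$.
\end{itemize}
Return $\wh\varphi_M:=\sum_i\varphi(\theta_i)\wh w_i\big/\sum_i\wh w_i$.
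\end{algorithm}

\begin{theorem}\label{thm:is}
Suppose that the denominator of \eqref{eq:target} is positive, and that $f(\cdot|\theta)\in\F(\beta,L(\theta))$ for some $\beta>0$ and some measurable $L(\theta)\ge1$. Put
$\Lambda_p:=\E_{g_\IS}\big[\{(1+|\varphi|)L\pi_0/g_\IS\}^p\big]$.
\begin{enumerate}
\item[(i)] If $\Lambda_1<\infty$, then $\wh\varphi_M\to\E_\pi(\varphi)$ almost surely, for every budget. The number of simulations divided by $M$ tends to $\E2^T$ almost surely.
\item[(ii)] If $1<p<2$, $\Lambda_p<\infty$, and the budget is regular and satisfies \eqref{eq:known}, then $M^{1-1/p}(\wh\varphi_M-\E_\pi(\varphi))\to0$ almost surely.
\item[(iii)] If the same conditions hold with $p=2$, then $\sqrt M(\wh\varphi_M-\E_\pi(\varphi))\to\mathcal N(0,\sigma_\varphi^2)$ in distribution, where
\[
\sigma^2_\varphi:=\frac{\E[(\varphi(\theta_1)-\E_\pi(\varphi))^2\wh w_1^2]}{(\E\wh w_1)^2}
=\lim_{M\to\infty}\frac{M\sum_i(\varphi(\theta_i)-\wh\varphi_M)^2\wh w_i^2}{(\sum_i\wh w_i)^2}\quad\text{a.s.}
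\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:cheap}
Let $0<\eta\le1$ and $q_k=\eta k^{-2}2^{-k}$ for $k\ge1$. Then $\E2^T=1+\sum_{k\ge1}2^{k-1}q_k<1+\eta$, and \eqref{eq:known} holds whenever $1-1/p<r$. If $\Lambda_2<\infty$, the error of Algorithm~\ref{alg} is therefore almost surely $o(M^{-a})$ for every $a<r$. The algorithm is the same for all $\beta$.
\end{remark}

\section{Examples}

\subsection{A smooth model and a rough model}

Take $s_\obs=0$, $g_\IS=\pi_0$, a polynomial $\varphi$, and the budget of Remark~\ref{rem:cheap}.

If $s\sim\mathcal N(\theta,1)$ and the prior is Gaussian, then $f(\cdot|\theta)\in\F(\beta,L_\beta)$ for all $\theta$ and every $\beta$. The error is $o(M^{-a})$ for every $a<1/2$, at a cost linear in $M$.

If $f(s|\theta)=\theta e^{-\theta|s|}/2$ and the prior is exponential, then no $f(\cdot|\theta)$ is differentiable at $s_\obs$, so the theorem of \cite{TK} does not apply. However, $f(\cdot|\theta)\in\F(1,1+\theta^2)$, and the same algorithm has error $o(M^{-a})$ for every $a<1/3$.

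\subsection{Critical budgets}

Let $d=1$ and $\beta=2$, so that $r=2/5$. Finite variance is possible with $\P(N\ge n)=O(n^{-4/5}\log^bn)$ if and only if $b>1$, whether or not $\beta$ is known.

A finite third moment is possible with $\P(N\ge n)=O(n^{-3/5}\log^bn)$ if and only if $b>1/2$. If the estimator must also adapt in the sense of Theorem~\ref{thm:mom}(iii), the condition becomes $b>3/5$.

\section{Discussion}

We have determined which cost distributions allow an unbiased likelihood estimator with finite variance. For regular budgets we have done the same for every moment, with known or unknown smoothness. Irregular budgets with $p\ne2$ remain open.

The lower bounds concern estimators that use simulations at a single $\theta$ and know only the smoothness class. They do not exclude gains from further structure in a model. Our estimators can be negative, so they suit importance sampling but not standard pseudo-marginal sampling \citep[see][]{JT}. The constant $\kappa$ is chosen for ease of proof, and we make no claim about performance for small $M$.

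\section*{Appendix: Proofs}

The letters $C$ and $c$ denote positive constants that may change from line to line. In the upper bounds they depend only on $d,K,\beta,p,\bar p$ and the budget. We write $R:=2^{2\beta+d}>2$, so that $R^r=2^\beta$ and $R^{1-2r}=2^d$.

\subsection*{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop}]
Unbiasedness and the case $p=1$ follow from Fubini's theorem. For $p>1$, put $e_k=\zeta_k-\lambda$ and $\varpi_k=1/q_k$. Summation by parts gives
\[
\wh\lambda-\lambda=\varpi_Te_T-\sum_{k<T}(\varpi_{k+1}-\varpi_k)e_k .
\]
The first term has $p$th absolute moment at most $\sum_kq_k^{1-p}\E|e_k|^p$. The second is bounded in absolute value by $F(\varpi_T)$, where $F(x)=\int_1^xe(y)\dd y$ and $e(y)=|e_k|$ on $[\varpi_k,\varpi_{k+1})$. Since $\P(\varpi_T>x)\le1/x$, Hardy's inequality gives, conditionally on the $e_k$,
\[
\E F(\varpi_T)^p\le\int_1^\infty\frac{F(x)^p}{x^2}\dd x\le p^p\int_1^\infty e(x)^px^{p-2}\dd x\le\frac{p^p}{p-1}\sum_k\varpi_{k+1}^{p-1}|e_k|^p.\qedhere
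\]
\end{proof}

Let $f\in\F(\beta,L)$, and write $\lambda=f(0)$, $\lambda_j=\E K_j(X_1)$ and $\Delta_j=\lambda_j-\lambda_{j-1}$.

\begin{lemma}\label{lem:bias}
There is $B=CL$ such that $|\lambda_j-\lambda|\le B2^{-j\beta}$ for $j\ge0$, and $|\Delta_j|\le B2^{-j\beta}$ and $1+\E|D_j(X_1)|\le B$ for $j\ge1$.
\end{lemma}

\begin{proof}
Because $\int f=1$, \eqref{eq:class} holds for all $h>0$ with $CL$ in place of $L$. Split $\mathbb R^d$ at the radii $2^{i-j}$, $i\ge0$, and use $|K(x)|\le C(1+|x|)^{-\beta-d-1}$. This gives $\int|K_j||f-\Pi|\le CL2^{-j\beta}$. Also $\int K_j\Pi=\lambda$ and $\int|K_j||\Pi|\le CL$. The three claims follow.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:var}]
The terms $k=\lfloor(2\beta+d)j\rfloor$ of \eqref{eq:varcond} show that $V:=\sum_j2^{jd}/I(n_j)<\infty$. Let $Z_j$ be the $j$th term of the series in \eqref{eq:wald}. Then $\E Z_j=\Delta_j$. Conditioning on $N$ gives, for $j\le l$,
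\[
\E Z_jZ_l=\frac{\mathrm{Cov}(D_j(X_1),D_l(X_1))\,I(n_j)+\Delta_j\Delta_l\,\E[(N\wedge n_j)(N\wedge n_l)]}{I(n_j)I(n_l)} .
\]
Using $|D_j|\le A2^{jd}$, Lemma~\ref{lem:bias} and $N\wedge n_j\le 2R^j$, we obtain
\[
|\E Z_jZ_l|\le\frac{2AB\,2^{jd}}{I(n_l)}+\frac{2B^2\,2^{jd}\,2^{-(l-j)\beta}}{I(n_j)} .
\]
The sum over $j\le l$ is at most $CB^2V$, so the series converges in $L^2$. It also converges absolutely whenever no $X_i$ is zero, by the rapid decay of $K$. Hence $\E Z=\lambda_0+\sum_j\Delta_j=\lambda$ and $\E Z^2\le CL^2$.
\end{proof}

The rule \eqref{eq:select} may overlook a large increment that follows a long run of small ones. The next lemma shows that, for a fixed density, this cannot happen often.

\begin{lemma}\label{lem:gaps}
Let $c_0\ge1$ and $u_1,u_2,\ldots\in[0,1]$. Call $j\in\{0,\dots,m\}$ admissible for $m$ if $R^{m-i}u_i^2\le c_0(m-j)$ for all $j<i\le m$. Let $b_m$ be the maximum of $\sum_{j<i\le m}R^{r(m-i)}u_i$ over admissible $j$. Then $\sum_{m=1}^Hb_m^{1/r}\le CH$, where $C$ depends only on $c_0,R,r$.
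\end{lemma}

\begin{proof}
Let $j(m)$ attain the maximum; note that $j=m$ is always admissible. For integers $s\ge0$ put $E_s=\{i:R^{-s-1}<u_i^2\le R^{-s}\}$, and let $b_{m,s}$ be the contribution of $E_s$ to $b_m$. For $i\in E_s$, let $\gamma_i\ge1$ be the distance from $i$ to its predecessor in $E_s\cup\{0\}$.

Suppose that $b_{m,s}>0$. Let $i$ be the least element of $E_s\cap(j(m),m]$, and put $t=m-i$. Summing a geometric series gives $b_{m,s}^{1/r}\le CR^{-s/(2r)}R^t$. Since $j(m)\ge i-\gamma_i$, admissibility gives
\[
R^{t-s-1}\le c_0(t+\gamma_i).
\]
If $t\le2s+\gamma_i$, it follows that $R^t\le C(s+1)R^s\gamma_i$. Otherwise $R^{t/2}\le2c_0Rt$, so $t$ is bounded and the same inequality holds.

For fixed $s$ and $i$, different $m$ give different powers $R^t$, whose sum is at most twice the largest. Moreover $\sum_{i\in E_s,\,i\le H}\gamma_i\le H$. Therefore
\[
\sum_{m\le H}b_{m,s}^{1/r}\le C(s+1)R^{-s(1/(2r)-1)}H .
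\]
As $r<1/2$, Minkowski's inequality in $\ell^{1/r}$ allows us to sum over $s$.
\end{proof}

\begin{lemma}\label{lem:cum}
For $1\le p\le\bar p$ and $H\ge0$, the estimators $\zeta_k=\P_nK_{\wh\jmath}$ satisfy
\[
\sum_{k=0}^H2^{rpk}\,\E|\zeta_k-\lambda|^p\le CL^p(H+1)^{\max(1,rp)} .
\]
\end{lemma}

\begin{proof}
Fix $k$, and put $n=2^k$, $J=J_k\le k$ and $m=m(k)=\lceil k/(2\beta+d)\rceil$. Thus $R^{m-1}<n\le R^m$. For $k\ge k_0(\beta,d)$ we have $1\le m\le J$. We may assume this, because the bound
\begin{equation}\label{eq:crude}
|\zeta_k-\lambda|\le\|K\|_\infty2^k+L
\end{equation}
handles smaller $k$. Define
\[
\sigma_i=(2^{id}/n)^{1/2},\quad z_i=\P_nD_i/\sigma_i,\quad\mu_i=\Delta_i/\sigma_i,\quad\xi_i=z_i-\mu_i,
\]
and $v=1+\max_{1\le j\le J}\E|D_j(X_1)|\in[1,B]$. With $u_i=2^{i\beta}|\Delta_i|/B\in[0,1]$, which does not depend on $k$, we have $\mu_i^2=nB^2R^{-i}u_i^2$. For an interval $\cI\subset\{1,\dots,J\}$, write $|\xi_\cI|$ for the Euclidean norm of $(\xi_i)_{i\in\cI}$, and likewise for $z$ and $\mu$.

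\emph{Step 1: concentration.} Let $\cI$ have $g$ elements. For a unit vector $(y_i)_{i\in\cI}$ put $Y=\sum_iy_i2^{-id/2}D_i(X_1)$. Since $\E|D_iD_l|\le A2^{id}v$ for $i\le l$,
\[
\E Y^2\le Av\sum_{i,l}|y_iy_l|2^{-|i-l|d/2}\le6Av,\qquad |Y-\E Y|\le3A2^{Jd/2}\le\frac{3A\sqrt n}{k+1}.
\]
Apply Bernstein's inequality at each point of a $\frac12$-net of the unit sphere with at most $5^g$ points. This gives
\[
\P\Big(|\xi_\cI|>7\sqrt{Avx}+\frac{2Ax}{k+1}\Big)\le5^ge^{-x},\qquad x>0 .
\]
Take $x=(\bar pd+4)g$ and use $g\le k$ to obtain the first bound below. Integrating the case $g=1$ and applying Minkowski's inequality to $\sum\xi_i^2$ gives the second:
\begin{equation}\label{eq:conc}
\P(|\xi_\cI|>\tau\sqrt{vg})\le e^{-(\bar pd+2)g},\qquad \E|\xi_\cI|^{2p}\le C(vg)^p .
\end{equation}
Since $\P_nK_j-\lambda_j=\P_nK-\lambda_0+\sum_{i=1}^j\sigma_i\xi_i$ and $K$ is bounded, it follows that
\begin{equation}\label{eq:stoch}
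\|\P_nK_j-\lambda_j\|_{2p}\le C\sqrt v\,\sigma_j,\qquad0\le j\le J.
\end{equation}
Let $\Omega=\{v/2\le\wh v\le2v\}$. For $1\le j\le J$, $|D_j(X_1)|$ is at most $A2^{Jd}$ and has mean at most $v$. Bernstein's inequality therefore gives $\P(\Omega^c)\le2k\exp\{-(k+1)^2/(10A)\}$. By \eqref{eq:crude}, $\Omega^c$ contributes at most $CL^pn^{-rp}$ to $\E|\zeta_k-\lambda|^p$.

\emph{Step 2: the stochastic error.} Let $j^*$ be the least integer $j\ge0$ with $nB^2R^{-j}\le v$. Then $R^{j^*}\le RnB^2/v$, and so
\[
v\sigma_{j^*}^2\le Cv^{2r}B^{2-4r}n^{-2r}\le CB^2n^{-2r}.
\]
Suppose that $\Omega$ holds and $\wh\jmath=j^*+g$ with $g\ge1$. Let $\cI=(j^*,j^*+g]$. By \eqref{eq:select}, $|z_\cI|^2\ge\kappa\wh vg\ge4\tau^2vg$, while $|\mu_\cI|^2\le nB^2R^{-j^*}\le v$. Hence $|\xi_\cI|>\tau\sqrt{vg}$. The Cauchy--Schwarz inequality, \eqref{eq:conc} and \eqref{eq:stoch} now give
\[
\E\big[|\P_nK_{\wh\jmath}-\lambda_{\wh\jmath}|^p\ind_\Omega\big]\le C(\sqrt v\sigma_{j^*})^p\Big(1+\sum_{g\ge1}2^{pdg/2}e^{-(\bar pd+2)g/2}\Big)\le CB^pn^{-rp}.
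\]

\emph{Step 3: the bias.} If $\wh\jmath\ge m$, then $|\lambda_{\wh\jmath}-\lambda|\le Bn^{-r}$. Suppose that $\Omega$ holds and $\wh\jmath=m-g$ with $g\ge1$. Let $\cI=(m-g,m]$. Then
\[
|\lambda_{\wh\jmath}-\lambda|\le Bn^{-r}+\sum_{i\in\cI}|\Delta_i|,\qquad|z_\cI|^2\le2\kappa vg,
\]
the second inequality by \eqref{eq:select}. There are two cases.

If $|\mu_\cI|^2\le8\kappa vg$, then $R^{m-i}u_i^2\le R\mu_i^2/B^2\le8\kappa Rg$ for $i\in\cI$. So $m-g$ is admissible in Lemma~\ref{lem:gaps} with $c_0=8\kappa R$, and $\sum_\cI|\Delta_i|\le Bn^{-r}b_m$.

Otherwise $|z_\cI|<|\mu_\cI|/2$, so $|\xi_\cI|>|\mu_\cI|/2>\tau\sqrt{vg}$, and
\[
\sum_{i\in\cI}|\Delta_i|\le\sqrt2\,\sigma_m|\mu_\cI|\le Cn^{-r}|\xi_\cI|\,\ind\{|\xi_\cI|>\tau\sqrt{vg}\}.
\]
By \eqref{eq:conc}, the $p$th moment of the right side is at most $Cn^{-rp}(vg)^{p/2}e^{-g}$, which is summable in $g$.

\emph{Step 4: summation.} We have shown that $2^{rpk}\E|\zeta_k-\lambda|^p\le CL^p(1+b_{m(k)}^p)$. Here $m(k)\le k$, and each value of $m$ arises from at most $\lceil2\beta+d\rceil$ values of $k$. If $rp\le1$, use $b_m^p\le1+b_m^{1/r}$. If $rp>1$, use $\sum b_m^p\le(\sum b_m^{1/r})^{rp}$. Lemma~\ref{lem:gaps} completes the proof.
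\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:mom}]
Lemma~\ref{lem:cum} with $p=1$ gives $\E|\zeta_k-\lambda|\le CL(k+1)2^{-rk}$. The first assertion of the theorem follows from Proposition~\ref{prop}.

For (ii), put $x_k=2^{rpk}\E|\zeta_k-\lambda|^p$. Proposition~\ref{prop} gives $\E|\wh f-\lambda|^p\le C\sum_k\omega_{k+1}x_k$. The sequence $\omega_k$ is summable, and eventually monotone by regularity. Hence the non-increasing sequence $\bar\omega_k=\sup_{l>k}\omega_l$ equals $\omega_{k+1}$ for large $k$. Abel summation and Lemma~\ref{lem:cum} give
\[
\sum_k\bar\omega_kx_k\le CL^p\sum_k(k+1)^{(rp-1)_+}\bar\omega_k\le CL^p .
\]

For sufficiency in (i), use $\zeta_k=\P_nK_{m(k)}$ in \eqref{eq:debias} instead. Lemma~\ref{lem:bias} and \eqref{eq:stoch}, with any $\bar p\ge p$, give $x_k\le CL^p$. Proposition~\ref{prop} then applies under \eqref{eq:known}.
\end{proof}

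\subsection*{Lower bounds}

The first argument combines the duality bound of \cite{Barankin}, the stopped score of \cite{Wolfowitz}, and the integration by parts behind the van Trees inequality \citep{GL}. The second iterates a change of measure of the kind used by \cite{Lepski} and \cite{BL}.

Let $(N,Z)$ be $(\beta,p,q)$-valid, and put $\nu=p/(p-1)$ and $\alpha=r\nu$. Constants may now depend on the estimator.

\emph{A family of densities.} Let $h=2^{-1/(2\beta+d)}$. Choose a smooth $\chi$, compactly supported in the open unit ball, with $\chi=1$ on $\{|x|\le h\}$ and $\int\chi=0$. Let $f_0$ be the standard normal density, and put $\chi_j(x)=\delta2^{-rj}\chi(x/h^j)$ for $j\ge1$. Here $\delta>0$ is so small that $\sum_j\|\chi_j\|_\infty\le\frac12\min_{|x|\le1}f_0(x)$. Let $\mathcal A$ be the set of sequences in $[-1,1]$ that tend to zero, which is complete in the supremum norm. For $a\in\mathcal A$ put
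\[
f_a=f_0+\sum_{j\ge1}a_j\chi_j .
\]
This is a density between $f_0/2$ and $3f_0/2$. Since $2^{-rj}=h^{j\beta}$ and $\chi_j$ is constant on $\{|x|\le h^{j+1}\}$, we have $\sum_j|\chi_j(x)-\chi_j(0)|\le C|x|^\beta$. Thus $f_a\in\F(\beta)$. If $\beta$ is an integer, the derivatives of the $\chi_j$ of orders $1,\dots,\beta$ are uniformly bounded and supported in disjoint annuli. As $a_j\to0$, $f_a$ then has $\beta$ continuous derivatives.

\emph{Uniform bounds.} The expectation under $f_a$ of a bounded function of $(U,X_1,\dots,X_n)$ is continuous in $a$. By monotone convergence, the sets
\[
\{a:\ \E_{f_a}|Z|^p\le i,\ \ \P_{f_a}(N\ge2^k)\le iq_k\text{ for all }k\},\qquad i=1,2,\dots,
\]
are therefore closed. They cover $\mathcal A$, so by Baire's theorem one of them contains a closed ball. We may take its centre $a^0$ finitely supported and its radius $\eta$ less than $1-\|a^0\|_\infty$. For a finitely supported sequence $t$ in $[-1,1]$, write $\P_t$ and $\E_t$ for sampling from $f_{a^0+\eta t}$. Uniformly in $t$,
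\begin{equation}\label{eq:unif}
\E_t|Z|^p\le C,\qquad\P_t(N\ge2^k)\le Cq_k,\qquad\frac{\partial}{\partial t_j}\E_tZ=\eta\delta2^{-rj}.
\end{equation}

\emph{Scores.} Let $s_j=\eta\chi_j/f_{a^0+\eta t}$ and $S_j(n)=\sum_{i\le n}s_j(X_i)$. Then $|s_j|\le\min(1,C2^{-rj})$, $\E_ts_j(X_1)=0$, and
\[
\E_t|s_j(X_1)|^u\le C2^{-j(ru+1-2r)},\qquad u\ge1 .
\]
Each $\E_t[Z\ind\{N=i\}]$ is a polynomial in $t_j$. Differentiating the product density gives
\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial t_j}\E_t[Z\ind\{N<n\}]=\E_t[ZS_j(N)\ind\{N<n\}].
\end{equation}
We use the following inequality from \cite{Burkholder}. For $u>1$, a martingale $Y$ started at zero, with increments $d_i$ and predictable quadratic variation $\langle Y\rangle$, satisfies
\[
\E|Y_n|^u\le C_u\Big(\E\langle Y\rangle_n^{u/2}+\ind\{u>2\}\sum_{i\le n}\E|d_i|^u\Big).
\]
Put $I_u(n)=\E(2^T\wedge n)^u$. By \eqref{eq:unif}, $\E_t(N\wedge n)^u\le CI_u(n)$ for each $u>0$. Hence, for $u>1$,
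\begin{equation}\label{eq:score}
\E_t|S_j(N\wedge n)|^u\le C\Big(2^{-ju/2}I_{u/2}(n)+\ind\{u>2\}\,2^{-j(ru+1-2r)}I_1(n)\Big).
\end{equation}

\begin{lemma}\label{lem:nec}
Let $Q_j=2^{-j\nu/2}I_{\nu/2}(2^j)+\ind\{\nu>2\}\,2^{-j(\alpha+1-2r)}I_1(2^j)$. If a $(\beta,p,q)$-valid estimator exists, then $\sum_j2^{-rpj}Q_j^{1-p}<\infty$.
\end{lemma}

\begin{proof}
Fix $H$. Draw $t_1,\dots,t_H$ independently from the density proportional to $(1-t^2)^\nu$ on $[-1,1]$, set the other coordinates to zero, and run the estimator under $\P_t$. Expectations and norms refer to this joint law. The variables $\rho_j=2\nu t_j/(1-t_j^2)$ have a finite $\nu$th moment, and $\E[\rho_jG(t)]=\E[\partial G/\partial t_j]$ for polynomials $G$. By \eqref{eq:unif} and \eqref{eq:deriv},
\[
\eta\delta2^{-rj}=\E[Z\rho_j]=\E[Z\rho_j\ind\{N\ge2^j\}]+\E[ZS_j(N)\ind\{N<2^j\}].
\]
Let $c_j=(2^{-rj}/Q_j)^{p-1}$, so that $c_j^{\nu-1}Q_j=2^{-rj}$. The $H$th partial sum of our series is $W=\sum_{j\le H}c_j2^{-rj}$. Put
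\[
x_j=c_j|\rho_j|\ind\{N\ge2^j\},\qquad y_j=c_j|S_j(N)|\ind\{N<2^j\}.
\]
H\"older's inequality gives
\begin{equation}\label{eq:dual}
W\le C\Big(\Big\|\sum_{j\le H}x_j\Big\|_\nu+\Big\|\sum_{j\le H}y_j\Big\|_\nu\Big).
\end{equation}
Choose $0<\eps<r$ with $r+2\eps\le\min\{1/2,\ r+(1-2r)/\nu\}$. Any finite sequence of non-negative numbers satisfies
\begin{equation}\label{eq:elem}
\Big(\sum_jx_j\Big)^\nu\le\nu\sum_jx_j\Big(\sum_{l\ge j}x_l\Big)^{\nu-1}\le C\sum_{j\le l}2^{\eps(l-j)}x_jx_l^{\nu-1}.
\end{equation}
The first step telescopes the powers of the tail sums. The second uses $\sum_{l\ge j}x_l\le C\max_{l\ge j}2^{\eps(l-j)/(\nu-1)}x_l$.

Let $j\le l$. Conditioning on $t$, and using $\E|\rho_j||\rho_l|^{\nu-1}\le C$ and $q_l\le Q_l$, we get
\[
\E x_jx_l^{\nu-1}\le Cc_jc_l^{\nu-1}Q_l=Cc_j2^{-rl}.
\]
So \eqref{eq:elem} gives $\E(\sum x_j)^\nu\le CW$.

By \eqref{eq:score}, $\|S_l(N\wedge2^j)\|_\nu\le C2^{-(r+2\eps)(l-j)}Q_j^{1/\nu}$ for $j\le l$. The product $y_ly_j^{\nu-1}$ vanishes unless $N<2^j$. H\"older's inequality therefore gives
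\[
\E y_ly_j^{\nu-1}\le Cc_lc_j^{\nu-1}Q_j2^{-(r+2\eps)(l-j)}=Cc_l2^{-rl}2^{-2\eps(l-j)}.
\]
Applying \eqref{eq:elem} with the order of the indices reversed gives $\E(\sum y_j)^\nu\le CW$. By \eqref{eq:dual}, $W\le CW^{1/\nu}$, so $W$ is bounded uniformly in $H$.
\end{proof}

\begin{proof}[Proof of necessity in Theorems~\ref{thm:var} and \ref{thm:mom}(i)]
For $p=2$ we have $Q_j=2^{-j}I(2^j)$, and Lemma~\ref{lem:nec} gives \eqref{eq:varcond}.

Now let $p>1$ and let $q$ be regular. Choose $a$ with $\alpha<a<\min(\nu/2,\ \alpha+1-2r)$, and put $\tilde q_j=\max(q_j,2^{-aj})$. The sequence $2^{aj}q_j$ is bounded or eventually non-decreasing. In either case $q_l\le C2^{a(j-l)}\tilde q_j$ for $l\le j$. From $I_u(2^j)\le\sum_{l\le j}2^{ul}q_l$ we get
\[
I_{\nu/2}(2^j)\le C2^{j\nu/2}\tilde q_j,\qquad I_1(2^j)\le C(j+1)2^{j\max(1,a)}\tilde q_j .
\]
If $\nu>2$, then $\alpha+1-2r>\max(1,a)$. Thus $Q_j\le C\tilde q_j$ in all cases. Lemma~\ref{lem:nec} now gives $\sum_j\min\{\omega_j,2^{j(a-\alpha)(p-1)}\}<\infty$, which implies \eqref{eq:known}.
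\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mom}(iii)]
By (i), $\omega_k$ is summable, and hence eventually non-increasing. It remains to treat $rp>1$. If $2^{ak}q_k$ is eventually non-decreasing for some $0<a<\alpha$, then $\omega_k$ decays geometrically and there is nothing to prove. By regularity we may therefore assume that
\begin{equation}\label{eq:qcrit}
q_k\le2^{-\alpha k+o(k)} .
\end{equation}

Let $0<\eps<1$ and an integer $\Gamma\ge2$ be constants to be chosen. Let $j$ be large, and let $t$ vanish beyond coordinate $j/\Gamma$. For $x\in[0,1]$, write $\E^x$ for the expectation when $t_j$ is changed to $x$. Let $n=2^k$ be the largest power of two not exceeding $\eps j2^j$, so that $j\le k\le2j$. Below, $C_1$ and $c_1$ do not depend on $\eps$ or $\Gamma$, and all bounds are uniform in $t$ and $x$.

For large $j$, the density at $x=0$ involves only the $\chi_i$ with $i\le j/\Gamma$. By Taylor's theorem it lies in $\F(\beta_1,C2^{\lceil\beta_1\rceil j/\Gamma})$. The hypothesis gives
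\begin{equation}\label{eq:p1}
(\E^0|Z|^{p_1})^{1/p_1}\le C2^{C_1j/\Gamma}.
\end{equation}
Fix $p_2\in(p,p_1)$. The likelihood ratio of the first $n$ draws, under $x$ against $0$, is $\prod_{i\le n}(1+xs_j(X_i))$, with $s_j$ evaluated at $x=0$. For fixed $u>1$ we have $(1+y)^u\le1+uy+Cy^2$ on $[-1,1]$. The $u$th moment of this ratio under $\E^0$ is therefore at most $\exp(Cn2^{-j})\le\exp(C\eps j)$. Take $u=p_1/(p_1-p_2)$ and apply H\"older's inequality. After enlarging $C_1$,
\begin{equation}\label{eq:p2}
\big(\E^x[|Z|^{p_2}\ind\{N<n\}]\big)^{1/p_2}\le C2^{C_1j(\eps+1/\Gamma)} .
\end{equation}

Let $\nu_2=p_2/(p_2-1)<\nu$. By \eqref{eq:qcrit}, $I_u(n)\le I_u(j2^j)\le2^{j(u-\alpha)_++o(j)}$ for each $u>0$. Up to factors $2^{o(j)}$, the two terms of \eqref{eq:score} with $u=\nu_2$ are then at most
\[
2^{-j\min(\nu_2/2,\,\alpha)}\qquad\text{and}\qquad\ind\{\nu_2>2\}\,2^{-j(r\nu_2+\min(1,\alpha)-2r)} .
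\]
Both decay exponentially faster than $2^{-jr\nu_2}$, since $\alpha>r\nu_2$ and $r<1/2$. Hence, for some $c_1>0$,
\[
(\E^x|S_j(N\wedge n)|^{\nu_2})^{1/\nu_2}\le C2^{-(r+c_1)j},\qquad q_j^{1-1/p_1}\le C2^{-(r+c_1)j},
\]
where the second bound uses \eqref{eq:qcrit} and $\alpha(1-1/p_1)>r$.

Choose $\eps$ and $\Gamma$ with $C_1(\eps+1/\Gamma)<c_1$. Integrate \eqref{eq:deriv} over $x$, and use H\"older's inequality with \eqref{eq:p2} and \eqref{eq:p1}. This yields
\[
\E^1[Z\ind\{N<n\}]-\E^0[Z\ind\{N<n\}]=o(2^{-rj}),\qquad\E^0[Z\ind\{N\ge n\}]=o(2^{-rj}).
\]
But $\E^1Z-\E^0Z=\eta\delta2^{-rj}$, so $\E^1[Z\ind\{N\ge n\}]\ge c2^{-rj}$ for large $j$. By H\"older's inequality and \eqref{eq:unif},
\begin{equation}\label{eq:gain}
\E^1[|Z|^p\ind\{N\ge n\}]\ge c2^{-rpj}q_k^{1-p}=c2^{rp(k-j)}\omega_k\ge cj^{rp}\omega_{2j}.
\end{equation}

Next we show that the moment already present at $x=0$ is almost all retained. Let $\ell=2^{\lfloor rj/2\rfloor}<n$. Since $|s_j|\le C2^{-rj}$,
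\[
\E^1[|Z|^p\ind\{N<\ell\}]\ge(1-C2^{-rj/2})\,\E^0[|Z|^p\ind\{N<\ell\}].
\]
If $\Gamma$ was chosen large enough, \eqref{eq:qcrit} and \eqref{eq:p1} also give
\[
\E^0[|Z|^p\ind\{N\ge\ell\}]\le C2^{pC_1j/\Gamma}q_{\lfloor rj/2\rfloor}^{1-p/p_1}\le C2^{-cj}.
\]
Together with \eqref{eq:gain} and $\E^0|Z|^p\le C$, these bounds show that, for all $j\ge j_0$,
\[
\E^1|Z|^p\ge\E^0|Z|^p+cj^{rp}\omega_{2j}-C2^{-cj}.
\]

Start from $t=0$ and set the coordinates $j_0\Gamma^i$, $i=0,1,\dots$, to one in turn. By \eqref{eq:unif} the $p$th moment stays bounded, so $\sum_i\Gamma^{irp}\omega_{2j_0\Gamma^i}<\infty$. Since $\omega_k$ is eventually non-increasing, grouping the terms with $2j_0\Gamma^i\le k<2j_0\Gamma^{i+1}$ gives $\sum_kk^{rp-1}\omega_k<\infty$.
\end{proof}

\subsection*{Importance sampling}

\begin{proof}[Proof of Theorem~\ref{thm:is}]
The ratio argument is that of \cite{TK}. For $p\le2$ we have $rp<1$, so \eqref{eq:known} and \eqref{eq:unknown} agree. In each part, with $p=1$ in (i), Theorem~\ref{thm:mom} gives
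\[
\E\big[(1+|\varphi(\theta_1)|)^p|\wh w_1|^p\big]\le C\Lambda_p<\infty .
\]
By unbiasedness, $\E[\varphi(\theta_1)\wh w_1]$ and $\E\wh w_1$ are the numerator and denominator of \eqref{eq:target}. The variables $Y_i=(\varphi(\theta_i)-\E_\pi(\varphi))\wh w_i$ are thus independent, identically distributed and centred, with a finite $p$th moment. Moreover
\[
\wh\varphi_M-\E_\pi(\varphi)=\frac{M^{-1}\sum_iY_i}{M^{-1}\sum_i\wh w_i}.
\]
The strong law gives (i), and the Marcinkiewicz--Zygmund strong law gives (ii). The central limit theorem and Slutsky's lemma give the normal limit in (iii). For the variance estimate, expand the square and apply the strong law to $\varphi(\theta_i)^u\wh w_i^2$ for $u=0,1,2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Barankin(1949)]{Barankin} Barankin, E. W. (1949). Locally best unbiased estimates. \emph{Ann. Math. Statist.}, 20:477--501.
\bibitem[Barber et~al.(2015)]{BVW} Barber, S., Voss, J., and Webster, M. (2015). The rate of convergence for approximate Bayesian computation. \emph{Electron. J. Stat.}, 9:80--105.
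\bibitem[Beaumont et~al.(2002)]{BZB} Beaumont, M. A., Zhang, W., and Balding, D. J. (2002). Approximate Bayesian computation in population genetics. \emph{Genetics}, 162:2025--2035.
\bibitem[Blum(2010)]{Blum} Blum, M. G. B. (2010). Approximate Bayesian computation: a nonparametric perspective. \emph{J. Amer. Statist. Assoc.}, 105:1178--1187.
\bibitem[Brown and Low(1996)]{BL} Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24:2524--2535.
\bibitem[Burkholder(1973)]{Burkholder} Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1:19--42.
\bibitem[Cai and Low(2005)]{CL} Cai, T. T. and Low, M. G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. \emph{Ann. Statist.}, 33:184--213.
\bibitem[Gill and Levit(1995)]{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.
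\bibitem[Jacob and Thiery(2015)]{JT} Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. \emph{Ann. Statist.}, 43:769--784.
\bibitem[Kahal\'e(2019)]{Kahale} Kahal\'e, N. (2019). Optimal unbiased estimators via convex hulls. arXiv:1909.02876.
\bibitem[Lepski(1990)]{Lepski} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466.
\bibitem[Mallows(1973)]{Mallows} Mallows, C. L. (1973). Some comments on $C_p$. \emph{Technometrics}, 15:661--675.
\bibitem[McLeish(2011)]{McLeish} McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.}, 17:301--315.
\bibitem[Politis and Romano(1999)]{PR} Politis, D. N. and Romano, J. P. (1999). Multivariate density estimation with general flat-top kernels of infinite order. \emph{J. Multivariate Anal.}, 68:1--25.
\bibitem[Rhee and Glynn(2015)]{RG} Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63:1026--1043.
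\bibitem[Rychlik(1995)]{Rychlik} Rychlik, T. (1995). A class of unbiased kernel estimates of a probability density function. \emph{Applicationes Mathematicae}, 22:485--497.
\bibitem[Tran and Kohn(2015)]{TK} Tran, M.-N. and Kohn, R. (2015). Exact ABC using importance sampling. arXiv preprint, September 2015.
\bibitem[Tran et~al.(2013)]{TSPK} Tran, M.-N., Scharth, M., Pitt, M. K., and Kohn, R. (2013). Importance sampling squared for Bayesian inference in latent variable models. arXiv:1309.3339.
\bibitem[Vihola(2018)]{Vihola} Vihola, M. (2018). Unbiased estimators and multilevel Monte Carlo. \emph{Oper. Res.}, 66:448--462.
\bibitem[Wolfowitz(1947)]{Wolfowitz} Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Ann. Math. Statist.}, 18:215--230.
\bibitem[Zheng et~al.(2018)]{ZBG} Zheng, Z., Blanchet, J., and Glynn, P. W. (2018). Rates of convergence and CLTs for subcanonical debiased MLMC. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2016}. Springer.
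\end{thebibliography}

\end{document}
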